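# A Midpoint Proof of Fast Convergence of Regularized Learning in Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Syrgkanis, Agarwal, Luo and Schapire proved that regularized learning with recency bias converges quickly in every normal-form game. With suitable stepsizes, welfare reaches an approximate optimum at rate $O(T^{-1})$, and each player's average regret is $O(T^{-3/4})$. We give a short, self-contained proof. It derives both the regret bound and the stability of the algorithms from one inequality, obtained by evaluating a potential at the midpoint of two strategies. The argument treats optimistic mirror descent and optimistic follow the regularized leader together, for an arbitrary strongly convex regularizer and all three original forms of recency bias. Every constant is matched or improved.

## 1 Introduction

Why do learners with recency bias do so well against one another? Their worst-case regret over $T$ rounds is of order at least $\sqrt T$. Yet Daskalakis et al. [2] and Rakhlin and Sridharan [11] obtained far smaller regret in two-player zero-sum games, and Syrgkanis et al. [14] did so in all normal-form games.

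The explanation in [14] is a regret bound called the RVU property. It has a positive term for changes in a player's utilities and a negative term for changes in the player's strategy. Since utilities change only when opponents move, the terms cancel across players. This cancellation takes a few lines. The work lies in showing that the algorithms have the RVU property and are stable, which occupies four appendices of [14] and uses a theorem of [11].

Parts of that work have since been shortened. The shortest route we know to the whole result combines three separate arguments.

1. For optimistic follow the regularized leader (OFTRL), the analyses of Joulani et al. [6] and Orabona [10] compare consecutive iterates directly. Joulani et al. also treat a one-projection variant of optimistic mirror descent, which differs from the algorithm in [14].
2. For optimistic mirror descent (OMD), two three-point inequalities give negative terms involving a secondary sequence. An index shift and the triangle inequality convert these into movement of the played strategies [11, 14]. The template inequality of Hsieh et al. [5] also passes through a secondary sequence.
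3. Stability comes from a further lemma, that regularized maximizers are Lipschitz in the linear term (see, e.g., [4]).

Much smaller individual regret is now known for particular regularizers or modified dynamics [3, 8, 13], but these results do not cover arbitrary regularizers. Yu and Zhao [15] obtain the negative term in another way, by adding a movement penalty to the losses, which changes the algorithm.

**Contributions.** We replace the three arguments by one, Lemma 4. The ordinary optimistic estimate says that the strategy just played nearly maximizes the updated potential. A strongly concave function lies strictly above its chords, so a point far from a near-maximizer must have a low value. This gives the negative term directly in the played strategies, with no secondary sequence in the estimates. Summing the resulting inequality proves the RVU property, and a single instance of it proves stability.

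Our class of potentials is a function-valued, optimistic version of the unified mirror descent of Juditsky et al. [7], in the spirit of Nesterov's estimate sequences [9]. Midpoint arguments are classical in convexity, but we know of no earlier use of one to derive the RVU property. We keep the cancellation across players from [14]. We also keep their use of telescoping and Cauchy–Schwarz for the predictors, done once for all three. For the RVU bound of OFTRL taken alone, our proof is about as long as those in [6, 10]. The saving is that the same lines also handle OMD and stability.

## 2 Game Model and Learning Dynamics

There are $n\ge2$ players. Player $i$ has $d$ pure strategies and a utility function $u_i$ with values in $[0,1]$. In round $t$ the player chooses $w_i^t$ in the simplex $\Delta$ and then observes the vector $u_i^t$ with entries $u^t_{i,s}=\mathbb E_{s_{-i}\sim w^t_{-i}}[u_i(s,s_{-i})]$. The player's regret is
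$$r_i(T)=\max_{w^*\in\Delta}\sum_{t=1}^T\langle w^*-w_i^t,u_i^t\rangle .$$
As is implicit in the proof of [14, Theorem 4], $u_i^0$ is the utility vector at the initial profile $w^0$. We put $u_i^t=u_i^0$ for $t<0$, and omit the index $i$ when discussing one player.

**Approximate efficiency.** Let $W$ be the expected sum of utilities and $\mathrm{OPT}$ its maximum. A game is $(\lambda,\mu)$-smooth [12] if some profile $s^*$ satisfies $\sum_iu_i(s_i^*,s_{-i})\ge\lambda\,\mathrm{OPT}-\mu W(s)$ for all $s$. Comparing each player with $s_i^*$ and summing gives
$$\frac1T\sum_{t=1}^TW(w^t)\ge\frac{\lambda}{1+\mu}\mathrm{OPT}-\frac{\sum_ir_i(T)}{(1+\mu)T}.$$
A constant bound on $\sum_i r_i(T)$ therefore gives the $O(1/T)$ rate for welfare.

**Regularized dynamics.** Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, a stepsize $\eta>0$, and a continuous regularizer $\mathcal R$ that is $1$-strongly convex on $\Delta$. Let $w^0$ minimize $\mathcal R$, and let $M^t$ be a prediction of $u^t$.

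- **OFTRL** plays
$$w^t=\arg\max_{x\in\Delta}\Big\langle x,\sum_{s=1}^{t-1}u^s+M^t\Big\rangle-\frac{\mathcal R(x)}\eta .$$
For this algorithm, let $R=\max\mathcal R-\min\mathcal R$.
- **OMD** [1, 11] starts from $g^0=w^0$ and sets
$$w^t=\arg\max_{x\in\Delta}\ \langle x,M^t\rangle-\frac{D(x,g^{t-1})}\eta,\qquad g^t=\arg\max_{x\in\Delta}\ \langle x,u^t\rangle-\frac{D(x,g^{t-1})}\eta .$$
Here $D(x,g)=\mathcal R(x)-\mathcal R(g)-\langle x-g,\nabla\mathcal R(g)\rangle\ge0$, so the definition presupposes that $\mathcal R$ is differentiable at each $g^t$. For this algorithm, let $R=\max_xD(x,g^0)$.

**Recency bias.** We write a weighted average of past utilities as $M^t=\mathbb E[u^{t-K_t}]$, for a random integer $K_t\ge1$. The predictor has *lag at most $L$* if there are numbers $c_k$ with $\Pr(K_t>k)\le c_k$ for all $t\ge1$, $k\ge0$, and $\sum_{k\ge0}c_k\le L$. The predictors of [14] are the following.

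| Predictor | Law of $K_t$ | $c_k$ | $L$ |
|---|---|---|---|
| One-step | $K_t=1$ | $\mathbf 1[k=0]$ | $1$ |
| $H$-step | uniform on $\{1,\dots,H\}$ | $(1-k/H)_+$ | $(H+1)/2$ |
| Discounted, $0<\delta<1$ | proportional to $\delta^k$ on $\{1,\dots,t\}$ | $\delta^k$ | $1/(1-\delta)$ |

In the last row, $\Pr(K_t>k)=(\delta^k-\delta^t)/(1-\delta^t)\le\delta^k$ for $k\le t$.

## 3 Fast Convergence from a Single Inequality

**Definition 1** (RVU property and stability [14]). An algorithm is $\mathrm{RVU}(\alpha,\beta,\gamma)$, where $\alpha,\beta,\gamma\ge0$, if for every utility sequence and every $w^*\in\Delta$,
$$\sum_{t=1}^T\langle w^*-w^t,u^t\rangle\le\alpha+\beta\sum_{t=1}^T\|u^t-u^{t-1}\|_*^2-\gamma\sum_{t=1}^T\|w^t-w^{t-1}\|^2. \tag{1}$$
It is *$\kappa$-stable* if $\|w^{t+1}-w^t\|\le\kappa$ for all $t\ge0$.

In statements about games, the norm is $\ell_1$.

**Theorem 2.**

**(a)** *If every player is $\mathrm{RVU}(\alpha,\beta,\gamma)$ with $\beta\le\gamma/(n-1)^2$, then $\sum_ir_i(T)\le n\alpha$.*

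**(b)** *For any norm, OMD and OFTRL with lag at most $L$ are $\mathrm{RVU}\big(R/\eta,\ \eta L^2,\ 1/(4\eta)\big)$.*

**(c)** *If every player is $\mathrm{RVU}(\alpha,\beta,\gamma)$ and $\kappa$-stable, then $r_i(T)\le\alpha+\beta\kappa^2(n-1)^2T$ for each $i$.*

**(d)** *For the $\ell_1$ norm and utilities in $[0,1]^d$, the algorithms in (b) are $2\eta$-stable.*

Parts (a) and (c) are Theorems 4 and 11 of [14], and (d) is the stability bound used there. Part (b) contains their Propositions 5, 7, 9 and 10. It lowers $\beta/\eta$ from $H^2$ to $(H+1)^2/4$ for windows, and from $(1-\delta)^{-3}$ to $(1-\delta)^{-2}$ for discounting.

### 3.1 Convergence of Social Welfare

*Proof of Theorem 2(a).* Each entry of $u_i^t$ is linear in each opponent's mixed strategy, with coefficients in $[0,1]$. Changing the opponents' strategies one at a time and applying Cauchy–Schwarz gives
$$\|u_i^t-u_i^{t-1}\|_\infty^2\le\Big(\sum_{j\ne i}\|w_j^t-w_j^{t-1}\|_1\Big)^2\le(n-1)\sum_{j\ne i}\|w_j^t-w_j^{t-1}\|_1^2. \tag{2}$$
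Insert this in (1) and sum over players. Each $\|w_j^t-w_j^{t-1}\|_1^2$ receives the coefficient $\beta(n-1)^2-\gamma\le0$. ∎

#### 3.1.1 The Midpoint Inequality

Call $f:\Delta\to\mathbb R$ *strongly concave* if, for all $x,w\in\Delta$,
$$f(x)+f(w)+\frac{\|x-w\|^2}{4\eta}\le2f\Big(\frac{x+w}2\Big). \tag{3}$$
For $f=-\mathcal R/\eta$, this is exactly the definition of $1$-strong convexity in [14]. Adding an affine function preserves (3). We use the standard consequence, proved in Appendix A, that if $w$ maximizes such an $f$, then
$$f(x)\le f(w)-\frac{\|x-w\|^2}{2\eta}. \tag{4}$$

**Definition 3** (Potentials). An algorithm *has potentials* $V_0,V_1,\dots$ if these functions are strongly concave, $-R/\eta\le V_0\le V_0(w^0)=0$, and for every $t\ge1$:

- **(P1)** $w^t$ maximizes $V_{t-1}(x)+\langle x,M^t\rangle$;
- **(P2)** $F_t\le V_t\le\sup F_t$, where $F_t(x)=V_{t-1}(x)+\langle x-w^t,u^t\rangle$.

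Thus each round adds the new regret to the potential. The result may then be raised, provided its maximum does not change.

For $t\ge1$, write $p_t=V_{t-1}(w^t)$ and $\varepsilon_t=\|u^t-M^t\|_*$. Put $p_0=\varepsilon_0=0$.

**Lemma 4** (Midpoint inequality). *If an algorithm has potentials, then for all $t\ge0$ and $x\in\Delta$, we have $V_t(w^t)\ge p_t$ and*
$$V_t(x)\le p_t+\eta\varepsilon_t^2-\frac{\|x-w^t\|^2}{4\eta}. \tag{5}$$

*Proof.* For $t\ge1$ and every $y\in\Delta$, (P1) and (4) give
$$F_t(y)\le p_t+\langle y-w^t,u^t-M^t\rangle-\frac{\|y-w^t\|^2}{2\eta}\le p_t+\frac{\eta\varepsilon_t^2}2 .$$
By (P2), $V_t\le p_t+\eta\varepsilon_t^2/2$ everywhere, and $V_t(w^t)\ge F_t(w^t)=p_t$. These two bounds on $V_t$ hold for $t=0$ by definition. Now (3) gives
$$V_t(x)+p_t+\frac{\|x-w^t\|^2}{4\eta}\le2V_t\Big(\frac{x+w^t}2\Big)\le2p_t+\eta\varepsilon_t^2. \qquad ∎$$

#### 3.1.2 The Two Optimistic Algorithms

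**Proposition 5.** *OFTRL and OMD have potentials.*

*Proof.* For OFTRL, take $V_0=(\mathcal R(w^0)-\mathcal R)/\eta$ and $V_t=F_t$. For OMD, take $V_0=-D(\cdot,g^0)/\eta$ and $V_t=F_t(g^t)-D(\cdot,g^t)/\eta$. All these functions are affine minus $\mathcal R/\eta$, the bounds on $V_0$ hold by the choice of $R$, and (P1) restates the rule for $w^t$.

Only (P2) for OMD needs checking. The upper bound holds because $D\ge0$. For the lower bound, $F_t-V_t$ is the affine function $\langle x-g^t,\nabla F_t(g^t)\rangle$. It is nonpositive on $\Delta$ because $g^t$ maximizes $F_t$. ∎

*Proof of Theorem 2(b).* Apply (5) with $x=w^{t+1}$ for $0\le t<T$, where its left side is $p_{t+1}$, and with $x=w^*$ for $t=T$. Adding these inequalities and dropping the last negative term gives
$$V_T(w^*)\le\eta\sum_{t=1}^T\varepsilon_t^2-\frac1{4\eta}\sum_{t=1}^T\|w^t-w^{t-1}\|^2 .$$
By (P2), the left side is at least $\sum_{t=1}^T\langle w^*-w^t,u^t\rangle-R/\eta$.

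It remains to bound the prediction errors. Let $v_t=\|u^t-u^{t-1}\|_*$, which is zero for $t\le0$. Since
$$u^t-M^t=\sum_{k\ge0}\Pr(K_t>k)\,(u^{t-k}-u^{t-k-1}),$$
Cauchy–Schwarz gives $\varepsilon_t^2\le L\sum_kc_kv_{t-k}^2$. Hence $\sum_{t=1}^T\varepsilon_t^2\le L^2\sum_{t=1}^Tv_t^2$. ∎

In the corollaries, the players share a stepsize but may use different algorithms, regularizers and predictors. The constants $R$ and $L$ are then common upper bounds.

**Corollary 6.** *If each player runs OMD or OFTRL with lag at most $L$ and $\eta\le1/(2L(n-1))$, then $\sum_ir_i(T)\le nR/\eta$. At the largest such stepsize,*
$$\sum_ir_i(T)\le2Ln(n-1)R .$$

Indeed, the condition on $\eta$ is $\eta L^2\le1/(4\eta(n-1)^2)$, so (a) and (b) apply. This contains Corollaries 6 and 8 of [14] and their analogues for the other two predictors.

### 3.2 Convergence of Individual Regret

*Proof of Theorem 2(c).* By (2), $\|u_i^t-u_i^{t-1}\|_\infty^2\le(n-1)^2\kappa^2$. Insert this in (1) and drop the negative term. ∎

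*Proof of Theorem 2(d).* Fix $t\ge0$ and let $z=\|w^{t+1}-w^t\|_1$. Utilities and predictions lie in $[0,1]^d$, so $\varepsilon_t\le1$ and $\|M^{t+1}\|_\infty\le1$. Therefore
$$p_t-z+\frac{z^2}{2\eta}\le V_t(w^{t+1})\le p_t+\eta-\frac{z^2}{4\eta}.$$
The left inequality is (4) for the maximizer $w^{t+1}$ in (P1), evaluated at $x=w^t$, together with $V_t(w^t)\ge p_t$. The right inequality is (5). Rearranging gives $(3z+2\eta)(z-2\eta)\le0$, so $z\le2\eta$. ∎

Parts (b), (c) and (d) together give $r_i(T)\le R/\eta+4\eta^3L^2(n-1)^2T$, and hence the following.

**Corollary 7.** *If each player runs OMD or OFTRL with lag at most $L$ and $\eta=(L(n-1))^{-1/2}T^{-1/4}$, then for every $i$,*
$$r_i(T)\le(R+4)\sqrt{L(n-1)}\;T^{1/4}.$$

For OFTRL with $L=1$, this is Corollary 12 of [14], with the same constant. The time average of the joint distributions of play is thus an $O(T^{-3/4})$-approximate coarse correlated equilibrium.

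**Remark.** The players may instead initialize with $u_i^0=0$. Parts (b) and (d) are unaffected. At $t=1$ one uses $\|u_i^1\|_\infty\le1$ in place of (2), which adds at most $\beta$ per player to the bounds in (a) and (c).

## 4 Discussion

The negative term in the RVU property needs only two facts: the potential is strongly concave, and the last strategy nearly maximizes it. Once these are isolated, OMD and OFTRL no longer need separate analyses.

**Other update rules.** The proofs of (b) and (d) use the algorithms only through Definition 3. Any rule that has potentials therefore achieves the same rates.

**Adversarial opponents.** The black-box reduction of [14, Section 4] is a separate result, which we do not reprove. Its hypothesis is the parametric RVU property, and Theorem 2(b) supplies it.

**Sharper individual rates.** The polylogarithmic bound for Optimistic Hedge [3] relies on local norms. It would be interesting to know whether a local version of (5) shortens that analysis as well.

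## Appendix A. Proof of Inequality (4)

Let $w$ maximize $f$. Then $f(x)\le f(w)-c\|x-w\|^2$ holds for all $x$ with $c=0$. If it holds with some $c$, using it to bound the right side of (3) shows that it holds with $c/2+1/(4\eta)$. Iterating, these constants converge to $1/(2\eta)$. ∎
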